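# An efficient approximation scheme for the capacitated splittable inventory access point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Capacitated Splittable Inventory Access Point problem (IAP), one customer is supplied by trips of equal cost and capacity, and items delivered early incur arbitrary monotone holding costs. Marfurt Alarcón and Pedrosa gave a 2.619-approximation, and a factor of 2 follows from work on multi-item lot-sizing. We give a deterministic $(1+\varepsilon)$-approximation that runs in time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$, where $|I|$ is the input size. We also prove that the problem is strongly NP-hard, which answers a question of Jiao and Ravi. Under the Exponential Time Hypothesis, our dependence on $\varepsilon$ is optimal up to the degree of the polynomial in the exponent.

**Keywords:** Approximation schemes, Inventory routing, Inventory access point, Lot-sizing

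## 1. Introduction

A supplier who visits a customer often pays for transport, and one who visits rarely pays for storage. Inventory routing problems optimize the two costs together. Jiao and Ravi [6] introduced the Star Inventory Routing Problem with Facility Location (SIRPFL), in which depots are opened and customers are supplied by direct trips. Once the depots are chosen, the problem separates into one instance of the Inventory Access Point problem (IAP) per customer. This paper determines the approximability of IAP when vehicles are capacitated and demands may be split.

### 1.1. Problem definitions

An instance $I$ of *Capacitated Splittable IAP* has periods $1,\dots,T$, demands $d_t\ge0$, a trip cost $W\ge 0$ and a capacity $U>0$. A unit of demand $t$ may be delivered in any period $s\le t$, at holding cost $h_{st}\ge0$. As in [6,9], holding costs are *monotone*: $h_{rt}\ge h_{st}$ for $r\le s\le t$. All numbers are rational and encoded in binary.

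A solution makes an integer number $y_s\ge 0$ of trips in each period $s$ and distributes the demands among them, with at most $U$ units per trip. The objective is $W\sum_s y_s$ plus the holding cost, and its minimum is denoted by OPT. For fixed trips, the best distribution is a transportation problem. Hence, for integer demands and capacity, it does not matter whether single units are divisible.

In *Capacitated Unsplittable IAP*, we have $d_t\le U$ and each demand must travel in one trip. In the corresponding versions of SIRPFL, several customers and candidate depots lie in a metric space. Depots have opening costs, and a trip costs the distance from an open depot to the customer.

### 1.2. Related works

Without capacities, IAP is solved by dynamic programming [12]. With capacities and splittable demands, it is polynomial when $h_{st}$ is a sum of per-period rates common to all demands [10]. Exact algorithms are also known when items can be ranked by their holding rates [1,3].

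For general monotone costs, Jiao and Ravi [6] gave a 3-approximation for the splittable problem and asked whether it is NP-hard. Marfurt Alarcón and Pedrosa [9] tuned the rounding threshold of that algorithm and obtained the factor 2.619. Byrka and Lewandowski [2] showed how algorithms for IAP yield algorithms for SIRPFL.

Levi, Lodi and Sviridenko [7] studied multi-item lot-sizing with uniform hard capacities and time-dependent ordering costs. They proved strong NP-hardness for that model and gave a 2-approximation. Their algorithm also gives a factor of 2 for Capacitated Splittable IAP: after the first reduction in Lemma 1, polynomially many trips suffice, and repeated trips can be simulated by copies of a period. This is the best earlier guarantee that we know of. Li [8] gave a 10-approximation for non-uniform capacities.

### 1.3. Our results

We give an efficient polynomial-time approximation scheme for Capacitated Splittable IAP (Theorem 1). It respects the capacity exactly and runs in time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$, so the exponent of the input size does not depend on $\varepsilon$. Theorem 2 shows that there is no fully polynomial scheme unless P = NP. Table 1 also lists the ratios that follow from Theorem 1 by known reductions.

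**Table 1.** Approximation ratios under monotone holding costs.

| Problem | Ratio in [9] | This paper |
|---|---|---|
| Capacitated Splittable IAP | 2.619 (2 via [7]) | $1+\varepsilon$ |
| Capacitated Unsplittable IAP | 4.562 | $2+\varepsilon$ |
| Capacitated Splittable SIRPFL | 2.905 | $1.488+\varepsilon$ |
| Capacitated Unsplittable SIRPFL | 4.649 | 2.373 |

The main obstacle is local. A part of the horizon with $n$ trips has up to $T^n$ schedules, and enumerating them would put $1/\varepsilon$ in the exponent of $T$. We cannot simply round periods or volumes, since a tiny demand with a huge holding cost may decide whether another trip is needed. We show instead that every cheap schedule can be postponed, at small cost, to a member of a list whose length is independent of $T$.

Section 2 normalizes the instance, Section 3 constructs the lists, and Section 4 combines them into the scheme. Section 5 proves hardness.

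## 2. Preliminaries

The algorithms of [6,9] are analyzed against the facility-location relaxation of the problem, whose integrality gap is at least 2. Indeed, take zero holding costs and two demands slightly above $U/2$. The relaxation pays for little more than one trip, while two are needed. We measure our error against a combinatorial lower bound instead.

From now on we allow infinite holding costs, which forbid a delivery. Call an instance *normal* if $W=U=1$ and its horizon is partitioned into $m$ intervals, called *atoms*, such that every atom $[p,q]$ satisfies

$$\sum_{t=p}^q d_t\le1\qquad\text{and}\qquad\sum_{t=p}^q d_th_{pt}\le1. \tag{1}$$

One trip in period $p$ serves the atom at total cost at most 2, so $\mathrm{OPT}\le2m$. We ignore the trivial inputs in which $W=0$ or all demands vanish.

**Lemma 1.** *Given an instance $I$ and a positive integer $N$, one can construct in time $\mathrm{poly}(|I|,N)$ a normal instance whose number $m$ of atoms is a multiple of $N$, with the following property. Any solution within $\alpha m$ of its optimum yields a $(1+4\alpha)$-approximate solution of $I$.*

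**Proof.** Subtract $h_{tt}$ from every $h_{st}$. This removes a nonnegative constant from the objective and makes $h_{tt}=0$.

Take an optimal solution maximizing $\sum_s sy_s$. It delivers fewer than $U$ units of demand $t$ in each period $s<t$, since otherwise $U$ such units and one trip could move to $t$. Thus, while $d_t>TU$, we may fix a full trip for demand $t$ in period $t$ and remove it from the instance. The number of such trips is found by one division.

Next, replace each period $t$ by $T$ consecutive copies with demand $d_t/T$ and inherited holding costs. This gives an equivalent instance. After scaling, $W=U=1$, all demands are at most 1, and $\mathrm{OPT}\ge1$.

Every single period now satisfies (1). Form maximal atoms from left to right, and let $m_0$ be their number. For each atom $[p,q]$ but the last, the interval $[p,q+1]$ violates (1). Each period lies in at most two of these intervals, so at most $2\sum_td_t\le2\,\mathrm{OPT}$ of them violate the first inequality. If the second is violated, any solution makes a trip in $(p,q+1]$ or pays more than 1 for holding the demands of $(p,q+1]$. These half-open intervals are disjoint, so this happens at most OPT times. Hence $m_0\le3\,\mathrm{OPT}+1\le4\,\mathrm{OPT}$.

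Finally, concatenate $N$ copies of this instance, with infinite holding costs between copies. The result has $m=Nm_0$ atoms and optimum $N\cdot\mathrm{OPT}$. A solution within $\alpha m$ of this optimum spends at most $\mathrm{OPT}+\alpha m_0$ on some copy. □

We regard each demand as a continuum of *items*. An item $u$ has a deadline $t(u)$, and $|A|$ denotes the volume of a set $A$ of items. Costs of items are always per unit of volume.

## 3. Short lists of schedules

This section concerns an auxiliary problem. There are periods $0,\dots,L$, items with deadlines in $\{1,\dots,L\}$, and monotone costs $c_{st}\in[0,\infty]$. Trip 0 takes place in period $s_0=0$ and has unlimited capacity. Trips $1,\dots,n$ have given capacities $\kappa_1,\dots,\kappa_n$.

A *schedule* is a vector $s$ of periods with $1\le s_1\le\dots\le s_n\le L$, and we put $s_{n+1}=L+1$. Let $F(s)$ be the least cost of placing all items in these trips by their deadlines. The trips themselves are free.

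A *labeling* $r$ gives each item an index $r(u)\in\{0,\dots,n\}$ with $s_{r(u)}\le t(u)$, at cost $c_{s_{r(u)},t(u)}$. It is *feasible* if the items can be placed within the capacities so that each $u$ uses a trip $i\ge r(u)$ with $s_i\le t(u)$. By monotonicity, $F(s)$ is the least cost of a feasible labeling. Lowering labels preserves feasibility.

The trips available to an item form an interval. By Hall's theorem (compare [8, Lemma 3.1]), $r$ is therefore feasible if and only if

$$\bigl|\{u: r(u)\ge a,\ t(u)<s_{j+1}\}\bigr|\le\kappa_a+\dots+\kappa_j\qquad(1\le a\le j\le n). \tag{2}$$

We fix the trips from left to right. Each step replaces the beginning of an unknown optimal labeling by one that we compute. The two labelings may rely on delivering the same items early, and the next lemma is used to make this overlap cheap. For a weight function $\mu$ on periods, write $\mu[x,y)=\sum_{x\le t<y}\mu(t)$.

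**Lemma 2.** *Let $\eta>0$, let $H$ be a positive integer, and let $\mathcal T$ be a set of periods. For each $\tau\in\mathcal T$, let $\mu_\tau$ be a nonnegative weight function of total at most $H\eta$. One can compute $\mathcal T'\subseteq\mathcal T$, of size at most $(H+1)^H$, with the following property. For every $\sigma\in\mathcal T$ and every nonnegative $\mu$ of total at most $H\eta$, there are $\tau\in\mathcal T'$ and a period $\theta$ such that*

$$\sigma\le\theta\le\tau,\qquad\mu_\tau[\sigma,\theta)\le\eta,\qquad\mu[\theta,\tau)\le\eta .$$

**Proof.** Build a tree of depth $H$ whose nodes are sets of periods and whose root is $\mathcal T$. Given a node with maximum $\tau$, classify its elements $x$ by the value $\lfloor\mu_\tau[0,x)/\eta\rfloor$. The nonempty classes, at most $H+1$ in number, are its children. Let $\mathcal T'$ consist of the maxima of the nodes of depth less than $H$.

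Let $\tau_0\ge\dots\ge\tau_H\ge\sigma$ be the maxima of the nodes containing $\sigma$, from the root down. Since $\sigma$ and $\tau_{i+1}$ lie in the same class, $\mu_{\tau_i}[\sigma,\tau_{i+1})\le\eta$. The $H$ intervals $[\tau_{i+1},\tau_i)$ are disjoint, so one of them has $\mu$-weight at most $\eta$. For that $i$, take $\tau=\tau_i$ and $\theta=\tau_{i+1}$. □

**Lemma 3.** *Let $0\le b<n$, and let $K\ge1$ and $1/\eta\ge3n$ be integers. Given $s_1,\dots,s_b$ and a period $z$, one can compute a set of $2^{\mathrm{poly}(K,1/\eta)}$ periods, none later than $z$, with the following property. For every schedule $s$ that extends $s_1,\dots,s_b$ and has $s_{b+1}\le z$ and $F(s)\le K$, the set contains some $\tau\ge s_{b+1}$ such that*

$$s'=(s_1,\dots,s_b,\ \max\{s_{b+1},\tau\},\dots,\max\{s_n,\tau\})$$

*satisfies $F(s')\le F(s)+3n\eta$. The running time is $2^{\mathrm{poly}(K,1/\eta)}$ times a polynomial in the input size.*

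**Proof.** *Construction.* Let $J_\tau$ be the set of items with deadline strictly before $\tau$. For $1\le a\le b$, let $g_a(u)$ be the least cost of giving $u$ a label smaller than $a$, and let $g_a(A)$ be its total over a set $A$. These costs depend only on the known periods. Define

$$\psi_a^\tau(\beta)=\max\{|A|:A\subseteq J_\tau,\ g_a(A)\le\beta\},$$

which is the value of a fractional knapsack problem.

A *signature* is a tuple $(C,\beta_1,\dots,\beta_b)$ of multiples of $\eta$ in $[0,K+1]$. A period $\tau$ with $\max\{1,s_b\}\le\tau\le z$ is *admissible* for the signature if $J_\tau$ has a labeling $r_\tau$ that is feasible using only trips $0,\dots,b$, costs at most $C$, and satisfies

$$\bigl|\{u\in J_\tau:r_\tau(u)<a\}\bigr|\ge\psi_a^\tau(\beta_a+2\eta)\qquad(1\le a\le b). \tag{3}$$

Admissibility is decided by a linear program, with a variable for the volume of each demand that has a given label and uses a given trip.

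For each signature, let $\mathcal T$ be its set of admissible periods. Fix one $r_\tau$ for each $\tau\in\mathcal T$, and let $\mu_\tau(t)$ be its cost on the items with deadline $t$. Apply Lemma 2 with $H=(K+1)/\eta$. The output is the union of the sets $\mathcal T'$ over all signatures, and it obeys the stated size and time bounds.

*The true period is admissible.* Let $s$ be as in the statement, let $r$ be a feasible labeling of cost $F(s)$, and put $\sigma=s_{b+1}$. On $J_\sigma$, the labeling $r$ is feasible using only trips $0,\dots,b$. Let $C_0$ be its cost there, and put

$$v_a=\bigl|\{u\in J_\sigma:r(u)<a\}\bigr|.$$

Let $\beta_a$ be the least nonnegative multiple of $\eta$ with $\psi_a^\sigma(\beta_a)\ge v_a$. The set defining $v_a$ has $g_a$-cost at most $K$, so $\beta_a\le K$.

Let $A\subseteq J_\sigma$ attain $\psi_a^\sigma(\beta_a+2\eta)$. It contains a set $Z_a$ of volume $|A|-v_a$ on which $r\ge a$. Since $|A\setminus Z_a|=v_a$, the minimality of $\beta_a$ gives $g_a(A\setminus Z_a)\ge\beta_a-\eta$. Therefore $g_a(Z_a)\le3\eta$.

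Lower the labels in each $Z_a$ to $a-1$, using the smallest such $a$ for an item in several sets. The resulting labeling of $J_\sigma$ is feasible, satisfies (3), and costs at most $C_0+3b\eta$. Round this bound up to a multiple $C$ of $\eta$. Then $C\le C_0+3n\eta\le K+1$, and $\sigma$ is admissible for $(C,\beta_1,\dots,\beta_b)$.

*The exchange.* For this signature, take $\tau$ and $\theta$ from Lemma 2, where $\mu(t)$ is the cost of $r$ on the items with deadline $t$. Let $Q=J_\tau\setminus J_\sigma$ and define

$$r'=\begin{cases}r_\tau&\text{on }J_\sigma,\\ \min\{r,r_\tau\}&\text{on }Q,\\ r&\text{outside }J_\tau.\end{cases}$$

This is a labeling for $s'$. Indeed, items of $J_\tau$ have labels at most $b$, and these trips have not moved. The other items have deadline at least $\tau$, so their labels remain valid and become no more expensive. On $Q$, the cost of $r'$ is at most the sum of the costs of $r$ and $r_\tau$. Hence $r'$ costs at most $C+(F(s)-C_0)\le F(s)+3n\eta$.

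It remains to verify (2) for $r'$ and $s'$. If $s'_{j+1}\le\tau$, the inequality counts only items of $J_\tau$. It then holds because $r_\tau$ is feasible and $r'\le r_\tau$ on $J_\tau$.

Otherwise, $s'_{j+1}=s_{j+1}>\tau$. Since $r$ satisfies (2) for $s$ and agrees with $r'$ outside $J_\tau$, it suffices to prove

$$\bigl|\{u\in J_\tau:r'(u)<a\}\bigr|\ge\bigl|\{u\in J_\tau:r(u)<a\}\bigr|. \tag{4}$$

This is clear for $a>b$. For $a\le b$, let $X=\{u\in Q:r(u)<a\}$ and $Y=\{u\in X:r_\tau(u)<a\}$. Both $r$ and $r_\tau$ pay at least $g_a(u)$ for each $u\in Y$, so

$$g_a(Y)\le\mu_\tau[\sigma,\theta)+\mu[\theta,\tau)\le2\eta .$$

As $Y$ is disjoint from $J_\sigma$, it follows that

$$\psi_a^\tau(\beta_a+2\eta)\ge\psi_a^\sigma(\beta_a)+|Y|\ge v_a+|Y|.$$

The left side of (4) equals $|\{u\in J_\tau:r_\tau(u)<a\}|+|X|-|Y|$. By (3), it is at least $v_a+|X|$, which is the right side. □

**Lemma 4.** *Given a schedule $z$ and a positive integer $K$, one can compute a list of $2^{\mathrm{poly}(n,K)}$ schedules with the following property. For every schedule $s\le z$ with $F(s)\le K$, the list contains some $s'$ with $s\le s'\le z$ and $F(s')\le F(s)+1$. The running time is $2^{\mathrm{poly}(n,K)}$ times a polynomial in the input size.*

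**Proof.** The case $n=0$ is trivial. Otherwise, for $b=0,\dots,n-1$, extend each current prefix by every period supplied by Lemma 3, using the limit $z_{b+1}$, the cost bound $K+1$, and $\eta=1/(3n^2)$. Along one branch, $s$ is postponed $n$ times, and each step adds at most $1/n$ to its cost. It stays below $z$ because $z$ is nondecreasing. □

## 4. An efficient approximation scheme

Fix an integer $k\ge2$ and put $R=k^4$. Consider a normal instance in which $R^{k+2}$ divides $m$. We will find a solution of cost $\mathrm{OPT}+O(m/k)$. All constants hidden by $O(\cdot)$ are absolute.

For $0\le\ell\le k+2$, partition the horizon into *cells of level $\ell$*, each made of $R^\ell$ consecutive atoms. Cells of level 1 are called *blocks*. Let $p(C)$ be the first period of a cell $C$. The items *of* a cell are those with deadline in it. An item of a block $B$ is *expensive* if $h_{p(B),t(u)}>k$.

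### 4.1. Pooled solutions

Let $\lambda\in\{1,\dots,k\}$ be a parameter. Cells of level $\lambda$ are *segments*, cells of level at most $\lambda-2$ are *inner pools*, and cells of level $\lambda+1$ are *outer pools*. The *scope* of an inner pool is the cell two levels higher that contains it, and so lies within one segment. The scope of an outer pool is the whole horizon.

A *plan* for a block $B$ chooses trips in $B$. It treats each item of $B$, with deadline $t$, in one of three ways:

1. The item is *carried* by a trip of $B$ in a period $s\le t$, and is charged $h_{st}$.
2. It is *assigned* to a pool $P$ that ends before $B$ and whose scope contains $B$, and is charged $h_{p(P),t}$.
3. It *overflows*, and is charged $1+h_{p(B),t}$.

A trip may also *donate* capacity to pools containing its period, provided that its load plus its donations is at most 1. The cost of the plan is its number of trips plus its charges. Its *net use* $\nu_P$ of a pool $P$ is the volume that it assigns to $P$ minus the capacity that it donates to $P$.

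A *pooled solution* has one plan per block. The *excess* of a pool is the positive part of its total net use. The cost of a pooled solution is the sum of the plan costs and the excesses.

**Lemma 5.** *The excesses of a pooled solution can be removed without changing its trips or increasing its cost. A pooled solution of cost $Z$ yields a solution of IAP of cost at most $Z+m/R$.*

**Proof.** By monotonicity, moving an item from a pool to overflow raises its charge by at most 1. This proves the first claim.

Once there is no excess, the items assigned to $P$ fit into the capacity donated to $P$. They arrive on time and no earlier than $p(P)$. If a volume $V$ overflows in block $B$, deliver it by $\lceil V\rceil$ trips in period $p(B)$. This exceeds the charges by at most 1 for each of the $m/R$ blocks. □

The next proof adapts two standard devices: discarding an intermediate scale chosen by averaging, and shifting as in the linear grouping of Fernandez de la Vega and Lueker [4].

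**Lemma 6.** *For some $\lambda$, there is a pooled solution of cost at most $\mathrm{OPT}+O(m/k)$ in which every plan has at most $2kR$ trips, has total charge at most $2R$, and assigns no expensive item to a pool.*

**Proof.** We modify an optimal solution in three steps. During the first two, an item may still be carried by a trip of an earlier block. Call such an item *long*. Letting a long item overflow raises its charge by at most 1.

*Step 1: bounding the number of trips.* Call an atom *heavy* if it has more than $k$ trips. There are at most $\mathrm{OPT}/k\le2m/k$ heavy atoms. Delete all their trips, and serve all items of each heavy atom $A$ by a new trip in period $p(A)$, at cost at most 2.

Consider the items that used the deleted trips of $A$ and are still unserved. Those in the same block as $A$, of volume $V_A$, are carried by $\lceil V_A\rceil$ new trips in the last period of $A$. The others overflow. Their holding costs do not increase, and their total volume is at most the number of trips deleted from $A$. Thus the cost grows by at most 3 per heavy atom.

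A heavy atom now has at most $2+V_A\le k+V_A$ trips, and the volumes $V_A$ in a block sum to at most $R$. So each block has at most $(k+1)R$ trips. The new trips carry no long items, so the trips of any atom carry a volume of at most $k$ of long items.

*Step 2: pooling the long items.* The *level* of a long item is the largest $\ell\le k+2$ for which its trip and its deadline lie in different cells of level $\ell$. The total volume is at most $m$. Hence, for some $\lambda\in\{1,\dots,k\}$, the items of levels $\lambda$ and $\lambda+1$ have volume at most $2m/k$. Let them overflow, and reset all levels above $\lambda+2$ to $\lambda+2$.

Fix $\ell\in\{1,\dots,\lambda-1\}\cup\{\lambda+2\}$ and a cell $C$ of level $\ell$. Its subcells $P_1,\dots,P_R$ of level $\ell-1$, taken in time order, are pools. Consider the items of level $\ell$ carried by trips in $C$. Their blocks come after $C$ and lie in the scope of every $P_i$. Let $w_i\le w:=kR^{\ell-1}$ be the volume of these items carried in $P_i$. Unload them and donate the freed capacity $w_i$ to $P_i$.

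Lay these capacities out on a line, as consecutive intervals of lengths $w_1,\dots,w_R$, each initially occupied by the items unloaded from it. Shift all items to the right by $w$. A volume of at most $w$ falls off the end, and we let it overflow. Every other item lands in the interval of a strictly later pool and is assigned to that pool. Its charge does not increase, and no excess arises.

There are $m/R^\ell$ cells of level $\ell$ and at most $k$ values of $\ell$. So the shifts cost at most $k^2m/R\le m/k$ in total, and no long item remains.

*Step 3: bounding the charges.* An expensive item assigned to a pool is charged more than $k$. The current cost is $O(m)$, so such items have volume $O(m/k)$. Let them overflow.

Finally, if the items of an atom are charged more than 2 in total, carry them all by a new trip in its first period. By (1), this does not increase the cost. Each block now has charge at most $2R$ and at most $(k+2)R\le2kR$ trips. □

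**Lemma 7.** *In time $2^{\mathrm{poly}(k)}$ times a polynomial in the input size, one can compute for each block $B$ a list $\mathcal L_B$ of $2^{\mathrm{poly}(k)}$ schedules, each with at most $2kR$ trips, such that the following holds. For some $\lambda$, there is a pooled solution without excess, of cost at most $\mathrm{OPT}+O(m/k)$, that takes the trips of every block from its list.*

**Proof.** Let $\gamma=1/(4kR(k+1))$. Call a period of $B$ a *checkpoint* if it ends an atom, or if the cumulative demand of $B$ reaches a new positive multiple of $\gamma$ in it. There are at most $R+R/\gamma$ checkpoints. Any interval of $B$ without a checkpoint has demand at most $\gamma$.

Consider the auxiliary problem of Section 3 on the periods of $B$ and its expensive items. Put $c_{st}=h_{st}$ for $s\in B$, and let trip 0 represent overflow, with $c_{0t}=1+h_{p(B),t}$. Apply Lemma 4 with $K=2R$ for every $n\le2kR$, every nondecreasing sequence $z$ of $n$ checkpoints, and every $\kappa\in\{0,\gamma,2\gamma,\dots,1\}^n$. Let $\mathcal L_B$ be the union of the resulting lists.

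Take the solution of Lemma 6, and let $s$ be its schedule in $B$. Let $z_i$ be the first checkpoint at or after $s_i$. Let $\kappa_i$ be the volume of expensive items on trip $i$, rounded up to a multiple of $\gamma$. Then $F(s)$ is at most the present charge of the expensive items, which is at most $2R$. Hence $\mathcal L_B$ contains some $s'$ with $s\le s'\le z$ and $F(s')\le F(s)+1$.

Move each trip $i$ to period $s'_i$, and serve the expensive items at cost $F(s')$. The trip stays in its atom, so it may donate to the same pools. Two repairs may be needed:

- Non-expensive items on trip $i$ with deadline in $[s_i,s'_i)$ can no longer use it. Their volume is at most $\gamma$, and we let them overflow.
- The load plus the donations of the trip may exceed 1, by at most $\gamma$. Since $\kappa_i\le1$, we can correct this by cancelling donations or letting non-expensive items overflow.

The non-expensive items that stay on the trip are charged no more than before. Each unit of repair costs at most $k+1$, counting any excess created. The cost therefore grows by at most $1+2kR\cdot2\gamma(k+1)=2$ per block, or $2m/R$ in total. Finally, remove the excesses by Lemma 5. □

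### 4.2. Choosing the plans

We control the inner pools by counters and the outer pools by rounding a linear program.

**Lemma 8.** *Fix $\lambda$, and suppose that some pooled solution without excess takes its trips from the lists $\mathcal L_B$ and has finite cost $Z$. Then a pooled solution of cost at most $Z+m/R+3m/k$ can be found in time $2^{\mathrm{poly}(k)}$ times a polynomial in the input size.*

**Proof.** *Inner pools.* Let $\mathcal I_B$ be the set of inner pools whose scope contains $B$. It has at most $D:=kR^2$ members, and a plan for $B$ has zero net use of every other inner pool. A plan with trips from $\mathcal L_B$ satisfies

$$\sum_P|\nu_P|\le R+2kR\le3kR. \tag{5}$$

A *type* for $B$ consists of a schedule in $\mathcal L_B$ and integers $q_{B,P}$, for $P\in\mathcal I_B$, of absolute value at most $3kRD$. A plan has this type if it uses the schedule and satisfies $\nu_P\le q_{B,P}/D$ for all $P\in\mathcal I_B$. The finite-cost plans of one type form a bounded polytope, with a description of polynomial size. Its variables are the donations and the volumes of each demand treated in each way. Charges and net uses are linear in these variables.

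A choice of types for the blocks of a segment is *balanced* if every inner pool $P$ of the segment satisfies

$$\sum_{B\subseteq\mathrm{scope}(P)}(q_{B,P}-1)\le0. \tag{6}$$

The solution in the statement has balanced types, obtained by taking $q_{B,P}=\lceil D\nu_P\rceil$ in each block. Conversely, under balanced types, the excess of $P$ is at most $1/D$ times the number of blocks in its scope. Each block lies in the scopes of at most $D$ inner pools, so the total excess of the inner pools is at most $m/R$.

For each segment, we represent the balanced choices as source–sink paths in a layered graph. There is one layer for each block boundary. A node records the partial sums in (6) for the inner pools whose scope extends to both sides of that boundary. There are at most $D$ such sums, each an integer of absolute value at most $R^k(3kRD+1)$. Thus a layer has $2^{\mathrm{poly}(k)}$ nodes.

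An arc across block $B$ chooses a type with a nonempty polytope and updates the sums, starting from zero for scopes that begin with $B$. The arc is present only if (6) holds for every pool whose scope ends with $B$.

*The linear program.* Send one unit of flow $f$ through the graph of each segment. For each arc $a$, with polytope $\Pi_a$ and $n_a$ trips, introduce a vector $x_a\in f_a\Pi_a$. This is a linear condition on $(x_a,f_a)$. Minimize

$$\sum_a\bigl(n_af_a+\mathrm{charge}(x_a)\bigr)$$

subject to these conditions and to $\sum_a\nu_P(x_a)\le0$ for every outer pool $P$. The solution in the statement shows that the optimum is at most $Z$. The program can be solved within the claimed time.

Decompose each flow into at most as many paths as there are arcs, and use the plan $x_a/f_a$ on each arc with $f_a>0$. For each of the $M=m/R^\lambda$ segments, this gives an explicit probability distribution over sequences of plans with balanced types. For segment $j$, let $X_j$ be the total cost of these plans and let $v_j$ be their vector of total net uses of the outer pools. Then

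$$\sum_j\mathbb E X_j\le Z,\qquad\sum_j\mathbb E v_j\le0,\qquad\|v_j\|_2\le\Lambda:=3kR^\lambda,$$

where the last bound follows from (5).

*Rounding.* We use the method of conditional expectations. Put $\omega=\Lambda\sqrt R$ and $\Delta_0=0$. For $j=1,\dots,M$, choose the outcome for segment $j$ that minimizes $X_j+\|\Delta_j\|_2^2/(2\omega)$, where $\Delta_j=\Delta_{j-1}+v_j-\mathbb E v_j$. The minimum is at most the mean, and $v_j-\mathbb Ev_j$ has mean zero. Hence

$$X_j+\frac{\|\Delta_j\|_2^2}{2\omega}\le\mathbb E X_j+\frac{\|\Delta_{j-1}\|_2^2+\Lambda^2}{2\omega}. \tag{7}$$

Since $\sum_j\mathbb Ev_j\le0$, the total excess of the $M/R$ outer pools is at most $\|\Delta_M\|_1$. Apply $|x|\le x^2/(2\omega)+\omega/2$ to each coordinate and sum (7) over $j$. We obtain

$$\sum_jX_j+\|\Delta_M\|_1\le Z+\frac{M\Lambda^2}{2\omega}+\frac{M\omega}{2R}=Z+\frac{M\Lambda}{\sqrt R}=Z+\frac{3m}{k}.$$

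Adding the excess of the inner pools proves the lemma. □

**Algorithm 1** (scheme for Capacitated Splittable IAP).

1. Build a normal instance by Lemma 1, with $N=R^{k+2}$.
2. Compute the lists $\mathcal L_B$ of Lemma 7.
3. For each $\lambda\in\{1,\dots,k\}$, solve the linear program of Lemma 8 and, if it is feasible, round it.
4. Convert the cheapest pooled solution found into a solution of $I$, by Lemmas 5 and 1.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, Capacitated Splittable IAP with monotone holding costs has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{\mathrm{poly}(1/\varepsilon)}|I|^{O(1)}$. The exponent of $|I|$ is an absolute constant.*

**Proof.** By Lemmas 7, 8 and 5, Algorithm 1 solves the normal instance with additive error $O(m/k)$. By Lemma 1, its ratio on $I$ is $1+O(1/k)$, which is at most $1+\varepsilon$ for a suitable $k=O(1/\varepsilon)$. Since $N=2^{O(k\log k)}$, every step takes time $2^{\mathrm{poly}(k)}|I|^{O(1)}$. □

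**Consequences for related problems.** Suppose that $d_t\le U$ for all $t$. A splittable solution is a fractional assignment of demands to trips. The rounding of Shmoys and Tardos [11] turns it into an assignment of whole demands, of no greater holding cost, in which every trip meets its capacity after the removal of at most one demand. Give that demand its own trip in the same period. This at most doubles the number of trips, so Capacitated Unsplittable IAP has a $(2+\varepsilon)$-approximation.

Byrka and Lewandowski [2] reduce SIRPFL to facility location with concave connection costs. A $\rho$-approximation for the corresponding version of IAP loses a factor $\rho$ in the connection costs. Their facility location algorithms then give the ratios $1.488\rho$ and $\max\{\lambda_f,\rho(1+2e^{-\lambda_f})\}$, the latter for any $\lambda_f\ge1.6774$. The first yields $1.488+\varepsilon$ for Capacitated Splittable SIRPFL. Since $2+4e^{-2.373}<2.373$, the second yields 2.373 for Capacitated Unsplittable SIRPFL.

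## 5. Strong NP-hardness

We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with $n$ variables and $q$ clauses cannot be decided in time $2^{o(n+q)}$ [5].

**Theorem 2.** *Capacitated Splittable IAP with monotone holding costs is strongly NP-hard, even if $d_t\le U$ for all $t$. It has no fully polynomial approximation scheme unless P = NP. Under ETH, it has no approximation scheme with running time $2^{o((1/\varepsilon)^{1/4})}|I|^{O(1)}$.*

**Proof.** Take a 3-SAT formula with variables $x_1,\dots,x_n$ and $q$ clauses. Put $U=2n+q+1$, $T=U+n$ and $W=(n+1)UT$. The first $U$ periods have demand 1, and the last $n$ have demand $U$. Period $2i$ represents the literal $x_i$, and period $2i+1$ represents its negation. Periods $2n+2,\dots,U$ represent the clauses. Let $h_{st}=T-s+e_{st}$, where

- $e_{s,2i}=U$ and $e_{s,2i+1}=W$ for $1\le i\le n$ and $s<2i$;
- $e_{st}=1$ if $t$ represents a clause and $s$ does not represent one of its literals;
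- $e_{st}=0$ in all other cases.

These costs are monotone, because $e_{s+1,t}\le e_{st}+1$. Define

$$Z=(n+1)W+U(T-1)+U\sum_{i=1}^n(T-2i),$$

and note that $Z+1\le(n+2)W$.

Consider a solution of cost less than $Z+1$. The total demand is $(n+1)U$, so the solution makes exactly $n+1$ trips, all full. One is in period 1. Each pair $\{2i,2i+1\}$ also has a trip, since otherwise demand $2i+1$ would pay at least $W$. Each pair therefore has exactly one trip, and these trips define a truth assignment.

Suppose that $f$ variables are false. As all trips are full, the trip costs and the terms $T-s$ sum to $Z-Uf$. For each false variable $x_i$, demand $2i$ pays a further $U$. Each unsatisfied clause pays a further 1. The cost is thus at least $Z$ plus the number of unsatisfied clauses, so the formula is satisfied.

Conversely, given a satisfying assignment, make trips in period 1 and in the periods of the true literals. Put each demand $t\le2n+1$ on the latest trip in a period at most $t$, and put each clause on the trip of one of its true literals. These demands have total volume $U$, so they fit. Fill the remaining space with the last $n$ demands. The cost is exactly $Z$.

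All numbers are $O((n+q)^4)$, which proves strong NP-hardness. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(2Z)$ decides satisfiability. Since $1/\varepsilon=O((n+q)^4)$, the other two claims follow. □
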